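\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ham}{\operatorname{Ham}}

\begin{document}

\title{The Volume of the Service Rate Region\\ of Systematic Hamming Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volume of the service rate region of a storage system measures the set of demands that the system can serve. This paper gives an asymptotic formula, including the leading constant, for this volume for the systematic $q$-ary Hamming code with $r$ parity servers, where $q$ is fixed and $r\to\infty$. In the binary case the volume is $(C+o(1))r^{-1/4}e^{\alpha\sqrt r}$, with $\alpha=5.358\ldots$ and an explicit $C>0$. In contrast, the polytope given by the known subset inequalities for binary Hamming codes has volume $2^r+o(1)$, so only a vanishing fraction of its points can be served. The formula extends to long systematic codes whose dual codewords are nearly balanced, including primitive binary BCH codes of fixed designed distance. We also prove a central limit theorem for the number of objects whose demand exceeds the capacity of one server at a random point of the region. Finally, every systematic linear code with $r$ linearly independent parity servers has volume at least $e^{c\sqrt r}$, where $c>0$ is absolute. Thus the logarithm of the volume has the least possible order for Hamming codes.
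\end{abstract}

\begin{IEEEkeywords}
Service rate region, Hamming codes, volume, recovery sets, random polytopes.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{coded} storage system can answer a request for a busy object by reading other servers and combining their contents. Redundancy therefore helps with uneven demand as well as with failures. The \emph{service rate region (SRR)} \cite{aktas17,aktas21} records this benefit: it consists of the vectors of request rates that can be served without overloading any server.

Much of the work on the SRR concerns its extent in particular directions. Kazemi et al.\ bounded sums of request rates using hyperplanes in projective space \cite{geometric} and fractional matchings \cite{combinatorial}. Alfarano et al.\ \cite{dual} obtained outer bounds from the dual code. Ly and Soljanin \cite{ly} related the largest rate of one object to combinatorial designs, and Yadav et al.\ \cite{yadav} recently extended this connection to the total rate of a set of objects.

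For Hamming codes, Choudhary and Bhaintwal \cite{CB} described the recovery sets of the systematic code $\Ham(r,q)$ and showed that a single object can be served at rate $1+q/(q-1)$. For $q=2$ they bounded the total rate of every subset of objects. Theorem 7 of \cite{CB} collects these inequalities into a polytope, which we call $P_r$, and states it as a description of the SRR. The same paper remarks that a different choice of systematic generator matrix may reorient the region but leaves its volume unchanged. This suggests two questions.
\begin{enumerate}
\item What is the volume of the SRR of a systematic Hamming code, and how much of $P_r$ does it fill?
\item What does a typical achievable demand look like?
\end{enumerate}
Without parity servers the SRR is the unit cube. The volume is therefore the factor by which the parity servers enlarge the set of achievable demands.

Volume was introduced as a parameter of the SRR by Alfarano et al.\ \cite{polytope}, who computed it for systematic MDS codes with two and three objects. Akta\c{s} et al.\ \cite{balance} studied a related quantity, the probability that a random demand of fixed total can be served, for replication and for XORs of a few objects. We know of no earlier asymptotic determination of the volume for Hamming codes.

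We answer both questions for fixed $q$ and $r\to\infty$. With $L=2r\ln q/(\ln q-1+1/q)$, the volume is asymptotic to an explicit constant times $L^{-1/4}e^{2\sqrt L}$. At a uniformly random point of the region, the number of objects with demand above one is asymptotically normal with mean $\sqrt L$ and variance $\sqrt L/2$. On the other hand, $P_r$ has volume $2^r+o(1)$. In terms of the length $n$ of the binary code, the subset inequalities allow a gain of about $n$, whereas the true gain is $e^{\Theta(\sqrt{\log n})}$. So $P_r$ is only an outer bound, and almost all of it lies outside the SRR. We also show that, among systematic codes with $r$ linearly independent parity servers, the logarithm of the volume cannot be of smaller order than $\sqrt r$.

The reason for the small volume is that, at a typical point, about $L$ servers are almost full. A busy object must spread its requests over recovery sets that rarely use these servers. Restricted to them, its recovery sets resemble random $0/1$ vectors, so the question becomes whether the convex hull of such vectors reaches a given point. The use of relative entropy and half-space probabilities for such questions is due to Dyer, F\"uredi and McDiarmid \cite{DFM}. Here the vectors come from a fixed code and are not independent, and their threshold must be located to within $o(\sqrt r)$ to obtain the leading constant.

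The paper is organized as follows. Section~\ref{ii} fixes notation, expresses the volume as a sum over sets of busy objects, and gives two probabilistic tools. Section~\ref{iii} proves the asymptotic formula, compares it with the volume of $P_r$, and bounds the volume for arbitrary systematic codes. Section~\ref{iv} concludes the paper.

\section{Preliminaries}\label{ii}

Let $G=[I_k\mid A]$ be a systematic generator matrix over $\F_q$ with $n=k+r$ columns. Each column is a server of capacity one. Server $i\in[k]=\{1,\ldots,k\}$ stores object $i$, and the last $r$ servers are the parity servers. Let $v_1,\ldots,v_n\in\F_q^r$ be the columns of the parity-check matrix $[-A^\top\mid I_r]$. For $\Ham(r,q)$ these columns represent each one-dimensional subspace of $\F_q^r$ once.

A set $S\subseteq[k]$ is \emph{independent} if the vectors $v_i$, $i\in S$, are linearly independent. For $u\in\F_q^r$, put $\chi_j(u)=1$ if $u\cdot v_j\ne0$, and $\chi_j(u)=0$ otherwise. We abbreviate $\sum_{i\in I}x_i$ to $x(I)$ and $\max(x,0)$ to $x_+$. Unless stated otherwise, $q$ is fixed, limits are taken as $r\to\infty$, and implied constants may depend on $q$.

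\subsection{Service Rate Region}

A set $R\subseteq[n]$ is a \emph{recovery set} for object $i$ if the unit vector $e_i$ lies in the span of the columns of $G$ indexed by $R$. Linear dependencies among these columns are dual codewords. Hence a set $R$ with $i\notin R$ is a recovery set for $i$ exactly when it contains $\{j\ne i:\chi_j(u)=1\}$ for some $u$ with $u\cdot v_i=1$; see \cite{dual}.

\begin{definition}[\cite{aktas21}]
The service rate region $\Lambda(G)$ is the set of $\lambda\in\R^k_{\ge0}$ for which there are rates $\lambda_{i,R}\geq0$, indexed by the objects $i$ and their recovery sets $R$, such that
\[
\sum_R\lambda_{i,R}=\lambda_i\quad(i\in[k]),\qquad \sum_i\sum_{R\ni j}\lambda_{i,R}\le1\quad(j\in[n]).
\]
Object $i$ is \emph{hot} if $\lambda_i>1$, and then $\lambda_i-1$ is its \emph{excess}.
\end{definition}

For an independent set $S$ of size $s$ and $i\in S$, let
\[
U_i=\{u\in\F_q^r: u\cdot v_i=1,\ u\cdot v_l=0\text{ for all }l\in S\setminus\{i\}\},\qquad U=\bigcup_{i\in S}U_i .
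\]
The sets $U_i$ are disjoint and have $q^{r-s}$ elements each. Given $y\in[0,1]^k$, put $y_j=1$ for $j>k$. Let $K_S(y)$ be the set of $x\in\R_{\ge0}^S$ for which there are $f_u\ge0$, $u\in U$, with
\begin{equation}\label{flow}
\sum_{u\in U_i}f_u=x_i\quad(i\in S),\qquad \sum_{u\in U}f_u\chi_j(u)\le y_j\quad(j\in[n]\setminus S).
\end{equation}
This is a convex polytope, closed under decreasing coordinates within $\R^S_{\geq 0}$, and it does not depend on the $y_i$ with $i\in S$. Every $u\ne0$ uses a parity server, so $x(S)\le r$ on $K_S(y)$. We set $\vol K_\emptyset(y)=1$.

The principle of filling systematic servers first appears in \cite{aktas17} for MDS codes and in \cite{CB} for Hamming codes. We need the following general form.

\begin{lemma}\label{first}
Let $\lambda\in\R^k_{\ge0}$ have set of hot objects $S$, and put $y_j=1-\lambda_j$ for $j\in[k]\setminus S$. Then $\lambda\in\Lambda(G)$ if and only if $S$ is independent and $(\lambda_i-1)_{i\in S}\in K_S(y)$. Consequently, the part of $\Lambda(G)$ with exactly $s$ hot objects has volume
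\begin{equation}\label{Vs}
V_s=\sum_{\substack{S\ \mathrm{independent}\\ |S|=s}}\E\,\vol K_S(y),
\end{equation}
where $y$ is uniformly distributed on $[0,1]^k$.
\end{lemma}

\begin{proof}
For sufficiency, serve $\min(\lambda_j,1)$ at server $j$ for every $j\in[k]$, and serve the excesses according to \eqref{flow}.

For necessity, take a valid allocation that maximizes $\sum_j\lambda_{j,\{j\}}$. No object $j$ uses a set properly containing $\{j\}$. Suppose that $\lambda_{j,\{j\}}<\min(\lambda_j,1)$. Then $j$ uses a set $R$ with $j\notin R$. Server $j$ must be full, so some object $i\ne j$ uses a set $R'$ containing $j$. Move a small rate of $j$ from $R$ to $\{j\}$, and the same rate of $i$ from $R'$ to the recovery set $(R'\setminus\{j\})\cup R$. No load increases, which contradicts maximality.

Thus $\lambda_{j,\{j\}}=\min(\lambda_j,1)$ for all $j$. The excess of each $i\in S$ is served by sets that avoid $S$, and each such set contains the recovery set of some $u\in U_i$. In particular every $U_i$ is nonempty, so $S$ is independent, and \eqref{flow} is solvable. Equation \eqref{Vs} follows from Fubini's theorem.
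\end{proof}

\subsection{Balanced generator matrices}

Put $\theta=1-1/q$ and $\varepsilon=r^{-8}$. The asymptotic formula uses only the following property of Hamming codes.

\begin{definition}
The matrix $G$ is \emph{balanced} if $k\ge r^8$ and $\bigl|\sum_{j=1}^k\chi_j(u)-\theta k\bigr|\le\varepsilon k$ for every nonzero $u\in\F_q^r$.
\end{definition}

\begin{example}\label{exbal}
Every nonzero dual codeword of $\Ham(r,q)$ has weight $q^{r-1}=\theta n+1/q$. Deleting the parity coordinates leaves a deviation of at most $r$ from $\theta k$. Hence every systematic generator matrix of $\Ham(r,q)$ is balanced for large $r$.

The same holds for primitive narrow-sense binary BCH codes of length $2^m-1$ and fixed designed distance $2d+1$. For large $m$ they have $r=dm$, and by the Carlitz--Uchiyama bound their nonzero dual weights lie within $(d-1)2^{m/2}$ of $2^{m-1}$ \cite[Ch.~9]{MS}.
\end{example}

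\begin{lemma}\label{bal}
Let $G$ be balanced and let $j$ be uniform on $[k]$.
\begin{enumerate}
\item If $u,u'$ are linearly independent, the probability of each value of $(\chi_j(u),\chi_j(u'))$ is within $2q^2\varepsilon$ of the corresponding probability for two independent Bernoulli$(\theta)$ variables.
\item Uniformly for $s\le r/2$, the number of independent $s$-subsets of $[k]$ is $(1+o(1))k^s/s!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ be uniform on $\F_q^*$ and independent of $j$, and let $\psi$ be a nontrivial additive character. For $u\neq0$,
\[
|\E\,\psi(u\cdot av_j)|=|1-\PP(\chi_j(u)=1)/\theta|\le2\varepsilon .
\]
Let $u_1,\ldots,u_d$ be linearly independent. By Fourier inversion, $(u_l\cdot av_j)_{l\le d}$ takes each value with probability within $2\varepsilon$ of $q^{-d}$. The case $d=2$ gives the first statement.

It also follows that $v_j$ lies in a given subspace of dimension at most $s$ with probability at most $q^{s-r}+2\varepsilon$. So $s$ indices drawn with replacement give linearly independent vectors with probability at least $1-s(q^{s-r}+2\varepsilon)=1-o(1)$. This is the second statement.
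\end{proof}

\subsection{Relative entropy and half-spaces}

Define
\[
\varphi(p)=\begin{cases}p\ln\dfrac p\theta+(1-p)\ln\dfrac{1-p}{1-\theta},&0\le p\le\theta,\\[1mm] 0,&p>\theta.\end{cases}
\]
This function is convex and nonincreasing, with $\varphi(0)=\ln q$. Our results involve the quantities
\begin{equation}\label{const}
\kappa=\int_0^\theta\varphi(p)\,dp=\frac{\ln q-\theta}2,\qquad
\sigma^2=\int_0^\theta\varphi(p)^2dp,\qquad
L=\frac{r\ln q}{\kappa},\qquad
B=\exp\Bigl(\frac{\sigma^2}{2\kappa^2}-\frac{\ln q}\kappa\Bigr).
\end{equation}

The next lemma rests on the fact that the Chernoff bound for a half-space is tight up to a polynomial factor. Estimates of this kind are familiar from random $0/1$ polytopes \cite{DFM,BP}. We prove the version that we need.

\begin{lemma}\label{density}
Let $X\in\{0,1\}^N$ have independent Bernoulli$(\theta)$ coordinates. Let $p\in(0,\theta]^N$ and $0<\delta\le1$, and put
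\[
J=\sum_{l=1}^N\varphi(p_l),\qquad M=(4qN/\delta)^4e^{J}.
\]
Then there is $\rho:\{0,1\}^N\to[0,M]$ with $\E\rho(X)=1$ and $\E[\rho(X)X_l]\le p_l+\delta$ for all $l$.
\end{lemma}

\begin{proof}
It suffices to show that, for every nonzero $w\in\R^N_{\ge0}$,
\begin{equation}\label{half}
\PP(w\cdot X\le w\cdot p+\delta\|w\|_1)\ge1/M.
\end{equation}
Indeed, for $\|w\|_1=1$ the normalized indicator of this event is a function $\rho$ with values in $[0,M]$ and mean one such that $\sum_lw_l(\E[\rho(X)X_l]-p_l)\le\delta$. The minimax theorem then gives one such function for all $w$ simultaneously.

Put $m=w\cdot p$, so that $0<m\le\theta\|w\|_1$. If $m=\theta\|w\|_1$, Markov's inequality bounds the probability in \eqref{half} below by $\delta/2$. Otherwise, rescale $w$ so that the numbers
\[
\tilde p_l=\frac{\theta e^{-w_l}}{1-\theta+\theta e^{-w_l}}\le(q-1)e^{-w_l}
\]
satisfy $w\cdot\tilde p=w\cdot p$. This is possible by continuity and does not change the event. Continue to write $m=w\cdot p$, and let $Q$ be the product distribution with means $\tilde p_l$. Under $Q$, the variable $w\cdot X$ has mean $m$ and variance at most $\sum_lw_l^2\tilde p_l\le(q-1)N$. The inequalities of Markov and Cantelli give
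\[
Q(w\cdot X\le m+\delta\|w\|_1)\ge\frac\delta2,\qquad Q(w\cdot X\ge m-1)\ge\frac1{qN}.
\]

Let $D=\ln(8q^2N^2/\delta)$, and draw $X',X''$ independently from $Q$. With probability at least
\[
\frac{\delta}{2qN}-2qNe^{-D}=\frac\delta{4qN},
\]
we have $w\cdot X'\le m+\delta\|w\|_1$ and $w\cdot X''\ge m-1$, and both vectors vanish wherever $w_l>D$. Change $X'$ into $X''$ one coordinate at a time, in a fixed order. On this event each step changes the weighted sum by at most $D$. So one of the $N+1$ resulting vectors has weighted sum in $[m-1-D,\,m+\delta\|w\|_1]$. Each of these vectors has distribution $Q$, so this interval has $Q$-probability at least $\delta/(8qN^2)$.

Jensen's inequality gives $1-\theta+\theta e^{-w_l}\ge e^{-w_lp_l-\varphi(p_l)}$. Hence, for $x$ with weighted sum in the interval,
\[
\frac{\PP(X=x)}{Q(x)}=e^{w\cdot x}\prod_l(1-\theta+\theta e^{-w_l})\ge e^{w\cdot x-m-J}\ge e^{-1-D-J}.
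\]
The probability in \eqref{half} is therefore at least $e^{-J}\delta^2/(64e\,q^3N^4)\ge1/M$.
\end{proof}

\section{Volume of the Service Rate Region of Hamming Codes}\label{iii}

We first show that $K_S(y)$ is close to a simplex, and then sum over $S$. Let $G$ be balanced, let $S$ be independent of size $s\ge1$, and let $y$ be uniform on $[0,1]^k$. Define
\[
T^-=k\max\{t:te_i\in K_S(y)\text{ for all }i\in S\},\qquad T^+=k\max\{x(S):x\in K_S(y)\}.
\]
Up to the factor $k$, these are the sizes of the largest standard simplex inside $K_S(y)$ and the smallest one containing it. Thus $T^-\le T^+$ and
\begin{equation}\label{sandwich}
\frac{(T^-)^s}{k^ss!}\le\vol K_S(y)\le\frac{(T^+)^s}{k^ss!}.
\end{equation}
Put $Y_j=ky_j$ and
\[
F(t)=\sum_{j\in[k]\setminus S}\varphi(Y_j/t),\qquad 0<t\le k .
\]
The summands are independent, with mean $\kappa t/k$ and second moment $\sigma^2t/k$. The next two lemmas show that a total excess $t/k$ can be served roughly when $F(t)\le(r-s)\ln q$.

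\begin{lemma}\label{upper}
There is $c>0$, depending only on $q$, such that the following hold for all large $r$, every balanced $G$ and every nonempty independent $S$.
\begin{enumerate}
\item For $0<t\le k$ there is a random variable $Z\ge0$ with $\E Z\le sq^{r-s}e^{t/r^2}$ such that $T^+\ge t$ implies $Z\ge e^{F(t)}$.
\item For all $t\ge L+1$, we have $\PP(T^+\ge t)\le\exp(-c(t-L)^2/t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that all $Y_j$ are positive. Put $p_j=\min(Y_j/t,\theta)$ and
\[
Z_u=\prod_{j\in[k]\setminus S}\Bigl(\frac{p_j}\theta\Bigr)^{\chi_j(u)}\Bigl(\frac{1-p_j}{1-\theta}\Bigr)^{1-\chi_j(u)},\qquad Z=\sum_{u\in U}Z_u .
\]
If $T^+\ge t$, normalizing a solution of \eqref{flow} gives a probability distribution $\mu$ on $U$ with $\E_\mu\chi_j\le Y_j/t$ for $j\in[k]\setminus S$. The $j$-th factor of $Z_u$ equals one when $Y_j/t\ge\theta$. Otherwise its logarithm is a decreasing affine function of $\chi_j(u)$ whose value at $p_j$ is $\varphi(p_j)$. Hence $\E_\mu\ln Z_u\ge F(t)$, and so $Z\ge e^{F(t)}$.

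We have $\E p_j=\theta-b$, where $b=t\theta^2/(2k)$. For $u\in U$, let $n_0$ and $n_1$ count the $j\in[k]\setminus S$ with $\chi_j(u)=0$ and $\chi_j(u)=1$. Exactly one $j\in S$ has $\chi_j(u)=1$, and $1/k\le\varepsilon$. Thus $n_1\ge(\theta-2\varepsilon)k$ and $n_0\le(1-\theta+\varepsilon)k$. By independence,
\[
\E Z_u=\Bigl(1-\frac b\theta\Bigr)^{n_1}\Bigl(1+\frac b{1-\theta}\Bigr)^{n_0}\le e^{(q+4)\varepsilon bk}\le e^{t/r^2}.
\]
Since $|U|=sq^{r-s}$, the first statement follows.

Now let $L+1\le t\le k$ and $0<\beta\le1$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\geq0$ gives
\[
\E e^{-\beta F(t)}\le\exp\bigl(-(1-s/k)\beta\kappa t+\beta^2\sigma^2t/2\bigr).
\]
By the first statement and H\"older's inequality,
\[
\PP(T^+\ge t)\le\E\bigl(Ze^{-F(t)}\bigr)^{\beta/(1+\beta)}\le\bigl((\E Z)^\beta\,\E e^{-\beta F(t)}\bigr)^{1/(1+\beta)}.
\]
As $sq^{r-s}\le q^r=e^{\kappa L}$ and $\kappa s/k\le r^{-2}$, we obtain
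\[
\ln\PP(T^+\ge t)\le\frac\beta{1+\beta}\Bigl(-\kappa(t-L)+\frac{\beta\sigma^2t}2+\frac{2t}{r^2}\Bigr).
\]
Choose $\beta=\min(1,\kappa/\sigma^2)(t-L)/t$. Since $t/(t-L)\le L+1=O(r)$, the bracket is at most $-\kappa(t-L)/4$ for large $r$. This proves the second statement for $t\le k$.

Summing the capacity constraints in \eqref{flow} over $j\in[k]\setminus S$ gives $(\theta-2\varepsilon)x(S)\le1$, so $T^+\le3k$. For $k<t\le3k$ we use the bound at $t=k$ and decrease $c$.
\end{proof}

\begin{lemma}\label{lower}
Fix $z\in\R$ and let $t=L+z\sqrt L$. Uniformly over balanced $G$ and independent $S$ with $1\le s\le6\sqrt L$,
\[
\PP\bigl(T^-<t\ \text{ and }\ F(t)\le(r-s)\ln q-r^{1/4}\bigr)\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Let $j_1,\ldots,j_N$ be the servers in $[k]\setminus S$ with $Y_j<t$, in increasing order of $Y_j$. Put $\eta_l=Y_{j_l}/t$ and $\delta=r^{-2}$. The variable $N$ is binomial with mean $(1+o(1))L$, and the probability that some $\eta_l<3\delta$ is at most $3\delta t=o(1)$. We may therefore condition on values of $N,\eta_1,\ldots,\eta_N$ such that
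\[
1\le N\le2L,\qquad \eta_1\ge3\delta,\qquad \sum_l\varphi(\eta_l)\le(r-s)\ln q-r^{1/4}.
\]
Under this conditioning, $(j_1,\ldots,j_N)$ is a uniformly random tuple of distinct elements of $[k]\setminus S$.

Apply Lemma~\ref{density} with $p_l=\min(\eta_l-2\delta,\theta)$. Since $|\varphi'|=O(\ln r)$ on $[\delta,1]$, we have $J\le\sum_l\varphi(\eta_l)+o(1)$. Hence the resulting function $\rho$ has a bound $M$ with
\begin{equation}\label{Msmall}
Mq^{s-r}=O\bigl(r^{12}e^{-r^{1/4}}\bigr).
\end{equation}
Note that $\rho$ depends only on the conditioned values. Put $g_l(x)=\rho(x)(x_l-\eta_l)$. Then $|g_l|\le\rho$, and the mean $m_l$ of $g_l$ under the Bernoulli$(\theta)$ product distribution lies in $[-1,-\delta]$.

Fix $i\in S$. For $u\in U_i$ let $X(u)=(\chi_{j_1}(u),\ldots,\chi_{j_N}(u))$, and define
\[
\Delta_{i,l}=q^{s-r}\sum_{u\in U_i}g_l(X(u)).
\]
Distinct $u,u'\in U_i$ are linearly independent, because $u\cdot v_i=u'\cdot v_i=1$. Reveal $j_1,j_2,\ldots$ in turn. At each step the conditional distribution of the next index is within total variation distance $(s+N)/k=O(r\varepsilon)$ of the uniform distribution on $[k]$. By Lemma~\ref{bal}, each conditional probability for $(\chi_{j_l}(u),\chi_{j_l}(u'))$ is $1+O(r\varepsilon)$ times the corresponding probability for two independent Bernoulli$(\theta)$ variables.

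Multiplying over $l$, we find that each value of $(X(u),X(u'))$ has probability within a factor $1\pm\gamma$ of its probability for $2N$ independent Bernoulli$(\theta)$ variables, where $\gamma=O(Nr\varepsilon)=O(r^{-6})$. The same holds for $X(u)$ alone. Separating the terms $u=u'$ from the others gives
\[
|\E\Delta_{i,l}-m_l|\le\gamma,\qquad \E\Delta_{i,l}^2\le m_l^2+\gamma+2Mq^{s-r}.
\]
By \eqref{Msmall}, $\E(\Delta_{i,l}-m_l)^2=O(r^{-6})$. Therefore $\PP(\Delta_{i,l}\ge0)=O(r^{-6}\delta^{-2})=O(r^{-2})$. There are $sN=O(r^{3/2})$ pairs $(i,l)$, so with probability $1-o(1)$ every $\Delta_{i,l}$ is negative.

In that case, for each $i$ the weights $\rho(X(u))$, $u\in U_i$, are not all zero. Split the rate $t/k$ over $U_i$ in proportion to them. Server $j_l$ receives less than $\eta_lt/k=y_{j_l}$, and every other server outside $S$ has spare capacity at least $t/k$. Thus $(t/k)e_i\in K_S(y)$ for every $i\in S$, which means that $T^-\ge t$.
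\end{proof}

\begin{theorem}\label{clt}
Consider balanced matrices with $r\to\infty$ and independent sets of size $1\le s\le6\sqrt L$ such that $s/\sqrt L\to a$. Then both $(T^--L)/\sqrt L$ and $(T^+-L)/\sqrt L$ converge in distribution to a normal variable with mean $-a\ln q/\kappa$ and variance $\sigma^2/\kappa^2$. Moreover,
\[
\E\,\vol K_S(y)=\bigl(B^{a^2}+o(1)\bigr)\frac{L^s}{k^ss!}.
\]
\end{theorem}

\begin{proof}
Fix $z$, and put $t=L+z\sqrt L$ and $h=(r-s)\ln q=\kappa L-s\ln q$. The variable $F(t)$ is a sum of independent, uniformly bounded terms. Its mean is $\kappa t+o(1)$ and its variance is $(1+o(1))\sigma^2L$. So $(F(t)-\kappa t)/(\sigma\sqrt L)$ is asymptotically standard normal.

For the variable $Z$ of Lemma~\ref{upper}, Markov's inequality gives $\PP(Z\ge e^{h+r^{1/4}})\le se^{t/r^2-r^{1/4}}=o(1)$. Together with Lemma~\ref{lower}, this yields
\[
\PP(F(t)\le h-r^{1/4})-o(1)\le\PP(T^-\ge t)\le\PP(T^+\ge t)\le\PP(F(t)\le h+r^{1/4})+o(1).
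\]
Both ends tend to $\Phi(-(\kappa z+a\ln q)/\sigma)$, where $\Phi$ is the standard normal distribution function. This proves the first statement.

Let $\xi$ be the limiting normal variable. Then $(T^\pm/L)^s$ converges in distribution to $e^{a\xi}$. Put $\xi_r=(T^+-L)/\sqrt L$. We have $(T^+/L)^{2s}\le e^{12(\xi_r)_+}$, and Lemma~\ref{upper} gives $\PP(\xi_r\ge z)\le\exp(-\frac c2\min(z^2,z\sqrt L))$ for $z\ge1$. Hence, uniformly for $s\le6\sqrt L$,
\begin{equation}\label{ui}
\E(T^-/L)^{2s}\le\E(T^+/L)^{2s}=O(1).
\end{equation}
By uniform integrability, $\E(T^\pm/L)^s\to\E e^{a\xi}=B^{a^2}$. The result follows from \eqref{sandwich}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Fix $q$ and let $r\to\infty$. Let $G$ be a systematic generator matrix of $\Ham(r,q)$, or any other balanced matrix with $r$ parity servers. With $L$ and $B$ as in \eqref{const},
\begin{equation}\label{formula}
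\vol\Lambda(G)=(1+o(1))\,\frac{B}{2\sqrt\pi}\,L^{-1/4}e^{2\sqrt L}.
\end{equation}
If $\lambda$ is uniformly distributed on $\Lambda(G)$, then
\begin{enumerate}
\item the number $s(\lambda)$ of hot objects is such that $(s(\lambda)-\sqrt L)/(L/4)^{1/4}$ converges in distribution to a standard normal variable;
\item the total excess satisfies $\frac kL\sum_{i=1}^k(\lambda_i-1)_+\to1$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\omega_s=L^s/(s!)^2$. By \eqref{Vs}, Lemma~\ref{bal} and Theorem~\ref{clt},
\begin{equation}\label{local}
V_s=\bigl(B^{s^2/L}+o(1)\bigr)\omega_s\qquad\text{uniformly for }0\le s\le6\sqrt L.
\end{equation}
For the uniformity, note that any sequence of exceptional sets would have a subsequence along which $s/\sqrt L$ converges, contradicting Theorem~\ref{clt}. The case $s=0$ is just $V_0=1$.

For larger $s$, Lemma~\ref{upper} gives $\PP(T^+\ge t)\le e^{-ct/4}$ when $t\ge2L$. Hence $\E(T^+)^s\le(2L)^s+s!(4/c)^s$. There are at most $k^s/s!$ sets of size $s$, so \eqref{sandwich} gives
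\begin{equation}\label{large}
\sum_{s>6\sqrt L}V_s\le\sum_{s>6\sqrt L}\Bigl(\frac{2e^2L}{s^2}\Bigr)^s+\sum_{s\ge0}\frac{(4/c)^s}{s!}=O(1).
\end{equation}

The number $e^{-2\sqrt L}\omega_s$ is the square of the probability that a Poisson variable of mean $\sqrt L$ equals $s$. The local limit theorem for the Poisson distribution therefore gives
\[
\sum_{s\ge0}\Bigl|e^{-2\sqrt L}\omega_s-\frac1{2\pi\sqrt L}\exp\Bigl(-\frac{(s-\sqrt L)^2}{\sqrt L}\Bigr)\Bigr|=o(L^{-1/4}).
\]
Thus $\sum_s\omega_s=(1+o(1))e^{2\sqrt L}/(2\sqrt\pi L^{1/4})$, and the normalized weights $\omega_s$ are asymptotically normal with mean $\sqrt L$ and variance $\sqrt L/2$. Under these weights $s^2/L$ tends to one in probability, and $B^{s^2/L}$ is bounded for $s\le6\sqrt L$. With \eqref{local} and \eqref{large}, this shows that
\[
\sum_s|V_s-B\omega_s|=o\Bigl(\sum_s\omega_s\Bigr).
\]
This proves \eqref{formula} and the first statement.

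For the second, fix $0<\eta<1$. The points with total excess at most $(1-\eta)L/k$ have volume at most $\sum_s(1-\eta)^s\omega_s\le e^{2\sqrt{(1-\eta)L}}$, which is negligible. The points with total excess at least $(1+\eta)L/k$ have volume at most
\[
O(1)+\sum_{1\le s\le6\sqrt L}\omega_s\max_{S}\E\bigl[(T^+/L)^s\,\mathbf 1_{\{T^+\ge(1+\eta)L\}}\bigr],
\]
where $S$ ranges over independent $s$-sets. The expectations tend to zero uniformly, by the Cauchy--Schwarz inequality, \eqref{ui} and Lemma~\ref{upper}.
\end{proof}

\begin{example}\label{binary}
For $q=2$, integration gives
\[
\kappa=\frac{2\ln2-1}4,\qquad \sigma^2=\frac12\Bigl((\ln2)^2-\ln2+\frac56-\frac{\pi^2}{18}\Bigr).
\]
The SRR of systematic $\Ham(r,2)$ therefore has volume $(C+o(1))r^{-1/4}e^{\alpha\sqrt r}$, where
\[
\alpha=4\sqrt{\frac{\ln2}{2\ln2-1}}=5.358\ldots,\qquad C=\frac{B}{\sqrt{2\pi\alpha}}\approx9.15\times10^{-4}.
\]
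By Example~\ref{exbal}, the same formula in terms of $r$ holds for primitive narrow-sense binary BCH codes of fixed designed distance. Within the balanced class, neither the number of objects nor the minimum distance affects the leading term. The formula is asymptotic, and we make no claim about its accuracy for small $r$.
\end{example}

\subsection{Comparison with the subset inequalities for systematic $\Ham(r,2)$}

Let $q=2$ and $r\ge4$. The polytope $P_r$ of \cite[Theorem 7]{CB} consists of the $\lambda\in\R^k_{\ge0}$ such that, for every $I\subseteq[k]$ with $|I|\ge2$,
\begin{equation}\label{subset}
\lambda(I)\le\begin{cases}|I|,&\text{if }v(I)=0\text{ or }I=[k],\\ |I|+1,&\text{otherwise.}\end{cases}
\end{equation}
In this subsection we put $y_i=1-\lambda_i$ for all $i\in[k]$, allowing negative values. Then \eqref{subset} reads $y(I)\ge0$ in the first case and $y(I)\ge-1$ in the second. For $a\in[0,1]^k$, let $a^S$ be obtained from $a$ by changing the signs of the coordinates in $S$. The volume of $P_r$ can be found by counting coset leaders, as in maximum-likelihood decoding.

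\begin{theorem}\label{outer}
As $r\to\infty$, we have $\vol P_r=2^r+o(1)$.
\end{theorem}

\begin{proof}
Each nonzero $u$ has $\chi_j(u)=1$ for at least $2^{r-1}-r$ indices $j\in[k]$. So $v_1,\ldots,v_k$ span $\F_2^r$, and $C_0=\{I\subseteq[k]:v(I)=0\}$ has $2^r$ cosets under symmetric difference. Let
\[
Q_r=\{y\in[-1,1]^k:y(I)\ge0\text{ for all }I\in C_0\}.
\]
We have $a^S(I)=a(S\triangle I)-a(S)$. Thus $a^S\in Q_r$ exactly when $S$ has the least $a$-weight in its coset. For almost every $a$ all subset sums are distinct, and there are exactly $2^r$ such sets. Integrating over $a\in[0,1]^k$ gives $\vol Q_r=2^r$. We show that, in the coordinates $y$, the symmetric difference of $P_r$ and $Q_r$ has volume $o(1)$.

Suppose that $a([k])\ge2$ and that the $v_j$ with $a_j\le1/r$ span $\F_2^r$. Then every coset contains a set of at most $r$ such indices. So $a^S\in Q_r$ implies $a(S)\le1$. It follows that $a^S(I)\ge-1$ for all $I$ and that $a^S([k])\ge0$, whence $a^S\in P_r$. Bounding the measure of the remaining $a$ by a union bound over $u$ and the volume of a simplex, we obtain
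\[
\vol(Q_r\setminus P_r)\le2^r\Bigl(2^r(1-1/r)^{2^{r-1}-r}+2^k/k!\Bigr)=o(1).
\]

A point of $P_r\setminus Q_r$ has $y_i<-1$ for some $i$. The inequalities for pairs give $y_i\ge-2$ and $0<y_j\le1$ for $j\ne i$. The servers other than $i$ split into $2^{r-1}-1$ pairs $\{j,j'\}$ with $v_j+v_{j'}=v_i$. At least $2^{r-1}-1-r$ of these pairs lie in $[k]$, and each of those must satisfy $y_j+y_{j'}>1$. Hence $\vol(P_r\setminus Q_r)\le k\,2^{-(2^{r-1}-1-r)}=o(1)$.
\end{proof}

\begin{corollary}
For systematic $\Ham(r,2)$, of length $n=2^r-1$,
\[
\frac{\vol\Lambda(G)}{\vol P_r}=(C+o(1))\,r^{-1/4}e^{\alpha\sqrt r}\,2^{-r}=n^{-1+o(1)}.
\]
In particular, the probability that a uniformly random solution of \eqref{subset} is achievable tends to zero.
\end{corollary}

The following example shows the underlying obstruction on a small scale.

\begin{example}
Let $r\ge4$, and let $b_1,\ldots,b_r$ be the standard basis of $\F_2^r$. Give demand $4/3$ to the set $S$ of objects with columns $b_1+b_2$, $b_1+b_3$ and $b_1+b_2+b_3$. Give demand $2/3$ to the set $D$ of four objects with columns in $b_1+b_4+\langle b_2,b_3\rangle$, and demand zero to all others.

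Then $y(I)\ge-1$ always, and $y(I)\ge0$ if $I\not\subseteq S\cup D$. A zero-sum subset of $S\cup D$ meets both $S$ and $D$ in an even number of elements, and it meets $D$ if it is nonempty. So $\lambda\in P_r$. However, every $u\in U$ is nonzero on $\langle b_2,b_3\rangle$, and therefore uses exactly two servers of $D$. The total excess of $1$ would put load $2$ on $D$, whose spare capacity is $4/3$. So $\lambda\notin\Lambda(G)$.
\end{example}

\subsection{Comparison with other systematic codes}

Using the parity servers to duplicate $r$ distinct objects gives the region $[0,2]^r\times[0,1]^{k-r}$, of volume $2^r$. The next theorem shows that, for fixed $q$, Hamming codes and duplication give the two extreme orders of the logarithm of the volume.

\begin{theorem}\label{general}
There is an absolute constant $c_0>0$ such that, for every $q$ and every $G=[I_k\mid A]$ over $\F_q$ whose $r\geq1$ parity columns are linearly independent,
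\[
e^{c_0\sqrt r}\le\vol\Lambda(G)\le(4q)^r .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $a\in[0,1]^k$ have distinct subset sums. Suppose that $\mathbf 1-a^S$ and $\mathbf 1-a^{S'}$ are achievable and that $v(S)=v(S')$. The difference of the indicator vectors of $S$ and $S'$, padded with $r$ zeros, is then a codeword with support $I=S\triangle S'$. Every recovery set of an object in $I$ meets $I$, so $\lambda(I)\le|I|$ on $\Lambda(G)$; this is an instance of the hyperplane bound of \cite{geometric}. Applied to the two demands, it gives $a(S)\le a(S')$ and $a(S')\le a(S)$. Hence $S=S'$. Integrating over $a$ gives $\vol(\Lambda(G)\cap[0,2]^k)\le q^r$.

Since $x(S)\le r$ on $K_S(y)$ and $s\le r$, this polytope is covered by at most $\binom{r+s}s\le4^r$ unit cubes with integer vertices. It is closed under decreasing coordinates, so none of these cubes contains more of its volume than $[0,1]^S$ does. By Lemma~\ref{first}, $\vol\Lambda(G)\le4^r\vol(\Lambda(G)\cap[0,2]^k)\le(4q)^r$.

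\emph{Lower bound.} We sort the columns by density, using a rounded form of the principal partition of a matroid. For a subspace $W\le\F_q^r$, let $\nu(W)$ count the $j\in[k]$ with $v_j\in W$. Choose $m$ with $2^m>k$, and put $d_\ell=2^{m-\ell}$. Let $W_0=\{0\}$. For $1\le\ell\le m$, let $W_\ell$ be maximal among the subspaces $W\supseteq W_{\ell-1}$ satisfying
\[
\nu(W)-\nu(W_{\ell-1})\ge d_\ell\dim(W/W_{\ell-1}).
\]
Maximality, or the choice of $m$ when $\ell=0$, gives
\begin{equation}\label{sparse}
\nu(W)-\nu(W_\ell)<d_\ell\dim(W/W_\ell)\qquad\text{for all }W\supsetneq W_\ell .
\end{equation}
The vectors $v_1,\ldots,v_k$ span $\F_q^r$ and $d_m=1$, so $W_m=\F_q^r$. Put $r_\ell=\dim(W_\ell/W_{\ell-1})$ and $E_\ell=\{j\in[k]:v_j\in W_\ell\setminus W_{\ell-1}\}$. Then $\sum_\ell r_\ell=r$ and $d_\ell r_\ell\le|E_\ell|\le2d_\ell r_\ell$.

Let $y$ be uniform on $[0,1]^k$. Call $j\in E_\ell$ \emph{blocked} if $y_j<1/(8d_\ell)$, and let $W^*$ be the span of the $v_j$ over all blocked $j$. The expected number of blocked servers is at most $r/4$. Put
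\[
z_\ell=\dim(W^*\cap W_\ell)-\dim(W^*\cap W_{\ell-1}),\qquad b_\ell=(r_\ell-2z_\ell)_+ .
\]
Since $\sum_\ell z_\ell=\dim W^*$, we have $\E\sum_\ell b_\ell\ge r/2$.

For each $\ell$, choose $S_\ell\subseteq E_\ell$ whose vectors are linearly independent modulo $W^*+W_{\ell-1}$. After $h$ elements have been chosen, the excluded vectors of $W_\ell$ form a subspace of dimension $z_\ell+h$ over $W_{\ell-1}$. By \eqref{sparse} it accounts for at most $2d_\ell(z_\ell+h)$ elements of $E_\ell$. The number of choices with $|S_\ell|=s$ is therefore at least
\[
\frac{d_\ell^{\,s}}{s!}\prod_{h=0}^{s-1}(b_\ell-2h)_+ .
\]

Let $S=\bigcup_\ell S_\ell$. For each $\ell$, the vectors indexed by $\bigcup_{\ell'\ge\ell}S_{\ell'}$ are independent modulo $W^*+W_{\ell-1}$, as one sees from the highest level occurring in a relation. So $S$ is independent, and each $i\in S_\ell$ has some $u_i\in U_i$ that vanishes on $W^*+W_{\ell-1}$.

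Send the excess $x_i$ through $u_i$, and suppose that $x(S_\ell)\le1/(16d_\ell)$ for every $\ell$. Blocked servers and servers with $v_j=0$ receive no load. Any other server in $E_\ell\setminus S$ receives at most $\sum_{\ell'\le\ell}1/(16d_{\ell'})\le1/(8d_\ell)$, and a parity server receives at most $1/8$. Hence $K_S(y)$ contains this product of simplices. Summing over the choices of $S$ in \eqref{Vs} gives
\[
\vol\Lambda(G)\ge\E\prod_{\ell=1}^m\Psi(b_\ell),\qquad \Psi(b)=\sum_{s\ge0}\frac{\prod_{h<s}(b-2h)_+}{16^s(s!)^2}.
\]

We have $\Psi(0)=1$ and $\Psi(b)\ge17/16$ for $b\ge1$. For $b\ge32$, the term $s=\lfloor\sqrt{b/32}\rfloor$ is at least $(b/32)^s/(s!)^2\ge(s^s/s!)^2\ge4^{s-1}$. So there is an absolute $c_0>0$ with $\Psi(b)\ge e^{2c_0\sqrt b}$ for all integers $b\ge0$. Finally $\sqrt{b_\ell}\ge b_\ell/\sqrt r$, and Jensen's inequality gives
\[
\vol\Lambda(G)\ge\exp\Bigl(\frac{2c_0}{\sqrt r}\,\E\sum_\ell b_\ell\Bigr)\ge e^{c_0\sqrt r}.\qedhere
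\]
\end{proof}

\begin{remark}
The independence of the parity columns is needed for the lower bound. If all $r$ parity servers store the same object, the volume is $r+1$.
\end{remark}

\section{Conclusion}\label{iv}

For fixed $q$ and $r\to\infty$, we determined the volume of the SRR of systematic $\Ham(r,q)$ up to a factor $1+o(1)$. A typical achievable demand has about $\sqrt L$ hot objects, whose total excess is about $L/k$. In the binary case, the subset inequalities define a polytope of volume $2^r+o(1)$, and only a vanishing fraction of it is achievable. Among systematic codes with $r$ linearly independent parity servers, Hamming codes give the least possible order of the logarithm of the volume.

Several questions remain. We do not know whether balanced codes also minimize the coefficient of $\sqrt r$ in this logarithm over a given field. Theorem~\ref{general} leaves open the best exponential growth rate of the volume per parity server. It would also be interesting to know how large the volume can be for a non-systematic generator matrix of a Hamming code.

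\end{document}
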